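\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bbm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\1}{\mathbbm{1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\e}{\mathbf{e}}
\newcommand{\eps}{\varepsilon}
\newcommand{\alo}{\underline{a}}
\newcommand{\ahi}{\overline{a}}

\title{Minimizing Wasserstein Robust Classification Error:\\
A Characterization of Consistent Losses for Every Finite Order}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Le, Dao, Nguyen, and Chu proved that a Wasserstein distributionally robust risk ranks all hypotheses as robust classification error does only if the loss is a positive multiple of the zero-one loss, up to label-dependent offsets.
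Training needs much less, namely that minimizing the first quantity minimizes the second.
We determine the losses with this consistency property for every finite Wasserstein order \(p\), any number of classes, any dimension, and any norm, assuming only measurability.
They are exactly the losses that lie above such a rescaled zero-one loss and come arbitrarily close to it at some prediction of each class.
Every consistent loss therefore satisfies a linear excess risk bound.
For finite \(p\), the ordering theorem follows as a corollary under weaker hypotheses, while at \(p=\infty\) our condition is no longer necessary.
We also characterize the losses whose minimization is optimal up to a constant factor.
Cross-entropy is not among them: if the optimal robust error is \(\rho\), its minimizing sequences have robust error \(\Theta(\rho\log(1/\rho))\) in the worst case.
\end{abstract}

\section{Introduction}
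\label{sec:introduction}

Robust classifiers are trained with a surrogate loss and judged by their classification error.
In Wasserstein distributionally robust optimization (WDRO), a scoring function \(f\) and a loss \(\ell\) are assigned the risk
\begin{equation}
\R_p(f;\eps,\ell)=\sup_{Q:\,W_p(P,Q)\le\eps}\mathbb E_Q[\ell(Y,f(X))],
\label{eq:risk}
\end{equation}
where \(P\) is a reference law and transport may change inputs but not labels.
The zero-one loss \(\ell=\1\) gives the robust classification error.
We ask for which losses minimizing \eqref{eq:risk} also minimizes this error.

\paragraph{Surrogate loss misalignment.}
Theorem~1 of \citet{le2025} states that \(\R_p(\cdot;\eps,\ell)\) and \(\R_p(\cdot;\eps,\1)\) order all pairs of measurable hypotheses alike, for all empirical laws and radii, if and only if
\begin{equation}
\ell(y,s)=b_y+a\,\1(y,s)\quad\text{for some }a>0\text{ and }b_1,\ldots,b_K\in\mathbb R.
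\tag{\(B\)}
\end{equation}
Their Theorem~2 gives, for many common losses, two hypotheses ordered incorrectly with an error gap close to one.
The hypotheses in these constructions need not be close to optimal, so the results do not decide whether training with \(\ell\) succeeds.
Indeed, their second theorem applies equally to the ramp, hinge, and cross-entropy losses, which we show to behave in three different ways under minimization.

\paragraph{Consistency of surrogate losses.}
Without perturbations, consistency reduces to a pointwise calibration condition \citep{zhang2004,bartlett2006,tewari2007}.
The robust theory has concentrated on bounded perturbations, that is, on \(p=\infty\).
\citet{bao2020} and \citet{awasthi2021} study restricted hypothesis classes, and \citet{meunier2022} rule out convex margin losses.
The closest result to ours is due to \citet{frank2023}.
For two classes, with ties assigned to a fixed class, they show that a continuous nonincreasing margin function \(\phi\) vanishing at \(+\infty\) is adversarially consistent exactly when \(\inf_u\{\phi(u)+\phi(-u)\}<2\phi(0)\).
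This includes the ramp loss and the shifted sigmoid losses.
\citet{frank2025} proves linear excess risk bounds for all such losses.
To our knowledge, no characterization was available for finite \(p\), even for binary margin losses.

\paragraph{Finite Wasserstein orders.}
For \(p<\infty\), the data points share one transport budget, which strong duality replaces by a scalar multiplier \citep{blanchet2019,gao2023}.
\citet{honguyen2023} use this to describe robust error and its minimizers through distances to misclassification.
For a fixed transport penalty and probabilistic classifiers, \citet{trillos2023} and \citet{trillos2025} describe optimal classifiers through dual potentials.
We also use potentials, but our feasible sets need not be convex, and the multiplier depends on the loss.

\paragraph{Contributions.}
All of the following hold for every \(p\in[1,\infty)\).
\begin{itemize}
\item Theorem~\ref{thm:consistency} characterizes consistency among all measurable multiclass losses.
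Requiring only that minimizing sequences be preserved, at a single radius, already forces \((B)\) as an inequality that is asymptotically tight at a prediction of each class.
This condition is also sufficient.
\item Corollary~\ref{cor:ordering} derives the equality \((B)\) from conditions on minimizers and minimizing sequences alone, which strengthens the ordering theorem of \citet{le2025}.
Remark~\ref{rem:infinity} shows that neither of our two results extends to \(p=\infty\).
\item Theorem~\ref{thm:factor} characterizes the losses whose minimizing sequences achieve the optimal robust error up to a constant factor.
Proposition~\ref{prop:ce} gives the exact order of the failure of cross-entropy.
\end{itemize}

\paragraph{Organization.}
Section~\ref{sec:notation} fixes the setting, Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conclusion} lists remaining questions.
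Complete proofs appear in Appendix~\ref{app:proofs}.

\section{Notation}
\label{sec:notation}

Let \([K]=\{1,\ldots,K\}\) and \(u_+=\max\{u,0\}\).
Inequalities between vectors, including strict ones, hold in every entry.
A scalar added to a vector is added to each entry.

\paragraph{Data and reference laws.}
Inputs lie in \(\mathbb R^n\), \(n\ge1\), with an arbitrary norm \(\|\cdot\|\) and a fixed unit vector \(\e\).
Labels lie in \([K]\), \(K\ge2\).
An empirical law has the form \(P=\sum_{i=1}^N\mu_i\delta_{(x_i,y_i)}\) with \(\mu_i>0\).
We call it a \emph{sample law} if its weights are rational, or equivalently if it is the uniform law of a finite sample with repetitions allowed.

\paragraph{Hypotheses and losses.}
As in \citet{le2025}, the hypotheses are all Borel maps \(f:\mathbb R^n\to\mathbb R^K\), and a loss is any Borel map \(\ell:[K]\times\mathbb R^K\to\mathbb R\).
We write \(\ell(\cdot,s)\in\mathbb R^K\) for the vector of losses of a score \(s\).
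The score \emph{predicts} \(y\) if \(s_y>\max_{k\ne y}s_k\), in which case \(\1(y,s)=0\).
Otherwise it is an \emph{error score} for \(y\), and \(\1(y,s)=1\).
In particular, \(s=0\) is an error score for every label.

\paragraph{Wasserstein risks.}
The distance \(W_p\) is induced by the ground cost equal to \(\|x-x'\|\) between points with the same label and to \(+\infty\) otherwise.
The supremum in \eqref{eq:risk} is restricted to laws under which the negative part of the loss is integrable.
Let \(\R_p^*(\eps,\ell)=\inf_f\R_p(f;\eps,\ell)\in[-\infty,\infty)\).
A sequence \((f_m)\) is \emph{minimizing for \(\ell\)} if \(\R_p(f_m;\eps,\ell)\to\R_p^*(\eps,\ell)\).

\section{WDRO Minimizers and Robust Classification Error}
\label{sec:results}

Throughout this section, \(p\in[1,\infty)\) and one radius \(\eps_0>0\) are fixed unless stated otherwise.

\subsection{Losses preserving robust error minimization}

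Our main result replaces agreement of the two orderings by a one-sided requirement on minimizing sequences.

\begin{theorem}[Consistent losses]
\label{thm:consistency}
For any loss \(\ell\), conditions \((C)\), \((D)\), and \((L)\) are equivalent.
\begin{enumerate}
\item[\((C)\)] For every sample law, at radius \(\eps_0\), every sequence that is minimizing for \(\ell\) is minimizing for \(\1\).
\item[\((D)\)] There are \(a>0\) and \(b_1,\ldots,b_K\in\mathbb R\) such that
\[
\ell(y,s)\ge b_y+a\,\1(y,s)\qquad\text{for all }y\text{ and }s,
\]
and such that, for every \(k\in[K]\) and \(\delta>0\), some score \(s^{(k)}\) predicting \(k\) satisfies
\[
\ell(y,s^{(k)})\le b_y+a\,\1(y,s^{(k)})+\delta\qquad\text{for all }y.
\]
\item[\((L)\)] There is \(a>0\) such that, for every reference law, empirical or not, and every \(\eps\ge0\), the value \(\R_p^*(\eps,\ell)\) is finite and every hypothesis \(f\) satisfies
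\[
\R_p(f;\eps,\1)-\R_p^*(\eps,\1)\le\frac1a\bigl(\R_p(f;\eps,\ell)-\R_p^*(\eps,\ell)\bigr).
\]
\end{enumerate}
\end{theorem}

We prove this in Appendix~\ref{app:consistency}.
The implication \((D)\Rightarrow(L)\) is elementary and extends the ramp loss bound that \citet{frank2023} gave for \(p=\infty\).
The main work is \((C)\Rightarrow(D)\).
We first add a distant group of data points that forces both risks to use the same multiplier.
We then move a test point of vanishing mass along a ray.
Consistency forces the cheapest available error to cost the same near the data as at infinity, and this produces the scores required in \((D)\).

Requiring in addition that exact minimizers be preserved in the other direction turns the inequality into an equality.

\begin{corollary}[Minimizers determine the loss]
\label{cor:ordering}
For any loss \(\ell\), the following are equivalent.
\begin{enumerate}
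\item[(i)] For every sample law and all hypotheses \(f,g\),
\[
\R_p(f;\eps_0,\1)>\R_p(g;\eps_0,\1)\iff\R_p(f;\eps_0,\ell)>\R_p(g;\eps_0,\ell).
\]
\item[(ii)] Condition \((C)\) holds and, for every sample law, each minimizer of \(\R_p(\cdot;\eps_0,\1)\) minimizes \(\R_p(\cdot;\eps_0,\ell)\).
\item[(iii)] Condition \((B)\) holds.
\end{enumerate}
\end{corollary}

The equivalence of (i) and (iii) recovers the robust ordering theorem of \citet{le2025} for finite \(p\).
Our proof, in Appendix~\ref{app:ordering}, does not use that theorem.

\begin{remark}[The order must be finite]
\label{rem:infinity}
Let \(K=2\), and let \(\ell\) equal \(\1\) except that \(\ell(y,s)=3/4\) when \(s_1=s_2\).
This loss violates \((D)\): scores without ties force \(b_y=0\) and \(a=1\), while ties require \(a\le3/4\).
For an empirical law, \(\R_\infty\) averages the largest loss in the closed \(\eps\)-ball about each data point.
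Let \(f^k\) be \(f\) with ties resolved in favor of \(k\).
A ball whose only errors are ties is misclassified by exactly one of \(f^1\) and \(f^2\), so
\[
\R_\infty(f;\eps,\ell)=\tfrac12\R_\infty(f;\eps,\1)+\tfrac14\R_\infty(f^1;\eps,\1)+\tfrac14\R_\infty(f^2;\eps,\1).
\]
Since also \(\ell\le\1\), the two risks have the same infimum, and the excess \(\ell\)-risk lies between one half of the excess error and the excess error itself.
They therefore have the same minimizing sequences.
Thus Theorem~\ref{thm:consistency} and Corollary~\ref{cor:ordering} both fail at \(p=\infty\).
\end{remark}

\subsection{WDRO minimizers can lose an unbounded factor}

An inconsistent loss may still be nearly optimal.
For \(\kappa\ge1\), consider the following relaxation, which is \((C)\) when \(\kappa=1\).
\begin{enumerate}
\item[\((C_\kappa)\)] For every sample law, at radius \(\eps_0\), every sequence \((f_m)\) that is minimizing for \(\ell\) satisfies \(\limsup_m\R_p(f_m;\eps_0,\1)\le\kappa\,\R_p^*(\eps_0,\1)\).
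\end{enumerate}
Let \(\kappa_p(\ell)\) be the least such \(\kappa\), with \(\kappa_p(\ell)=\infty\) if there is none.
For a loss bounded below, set \(b_y=\inf_s\ell(y,s)\) and
\begin{align*}
\alo&=\inf\{\ell(y,s)-b_y:\ y\in[K],\ \1(y,s)=1\},\\
\ahi&=\max_{k}\ \lim_{\delta\downarrow0}\ \inf\Bigl\{\max_y\bigl(\ell(y,s)-b_y\bigr):\ \ell(k,s)\le b_k+\delta\Bigr\}.
\end{align*}
Here \(\alo\) is the price of the cheapest error, and \(\ahi\) is the price that a nearly perfect score for one label imposes on the other labels.
Every score is an error for some label, so \(\alo\le\ahi\).

\begin{theorem}[Consistency up to a factor]
\label{thm:factor}
We have \(\kappa_p(\ell)<\infty\) if and only if \(\ell\) is bounded below, \(\alo>0\), and \(\ahi<\infty\).
In that case
\[
(2K-2)^{-p}\;\ahi/\alo\ \le\ \kappa_p(\ell)\ \le\ \ahi/\alo,
\]
and \(\kappa_p(\ell)=1\) if and only if \(\ahi=\alo\).
\end{theorem}

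The argument is given in Appendix~\ref{app:factor}.

\begin{example}[Common losses]
Each of the three possible behaviors occurs.
\begin{enumerate}
\item \textbf{Margin-based losses.}
Let \(\ell(y,s)=\phi(s_y-\max_{k\ne y}s_k)\), where \(\phi\) is continuous and nonincreasing with \(\phi(0)>0=\lim_{u\to\infty}\phi(u)\).
Put \(u^*=\sup\{u:\phi(u)>0\}\in(0,\infty]\).
If one label has margin \(u>0\), all others have margin at most \(-u\), with equality when their scores coincide.
Hence \(\alo=\phi(0)\) and \(\ahi=\lim_{u\uparrow u^*}\phi(-u)\), and
\[
\ell\text{ is consistent}\iff\phi\text{ is constant on }(-u^*,0].
\]
The ramp loss \(\min\{1,(1-u)_+\}\) is consistent.
The hinge loss has \(1<\kappa_p\le2\), and the logistic and exponential losses have \(\kappa_p=\infty\).
The shifted sigmoid \(1/(1+\exp(u-\tau))\), \(\tau>0\), meets the criterion of \citet{frank2023} for \(p=\infty\), yet it has \(1<\kappa_p\le1+\exp(-\tau)\) for every finite \(p\).

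\item \textbf{Difference of logits ratio loss.}
For \(K\ge3\), let \(\ell(y,s)=(\max_{k\ne y}s_k-s_y)/(s_{(1)}-s_{(3)})\), where \(s_{(j)}\) is the \(j\)th largest entry and the value is \(0\) if the denominator vanishes.
Then \(b_y=-1\) and \(\alo=1\).
If \(\ell(k,s)\le-1+\delta<0\), all other labels have loss at least \(1-\delta\).
The \(k\)th basis vector attains the values \(-1\) and \(1\).
Thus \(\ahi=2\) and \(1<\kappa_p\le2\).

\item \textbf{Cross-entropy loss.}
For \(\ell_{\rm CE}(y,s)=\log\sum_k\exp(s_k)-s_y\), we have \(b_y=0\) and \(\alo=\log2\).
The identity \(\sum_y\exp(-\ell_{\rm CE}(y,s))=1\) gives \(\ahi=\infty\), so \(\kappa_p=\infty\).
\end{enumerate}
\end{example}

For cross-entropy, the factor grows logarithmically, and two data points suffice to exhibit this.

\begin{proposition}[Cross-entropy]
\label{prop:ce}
Let \(\Phi(\rho)\) be the supremum of \(\limsup_m\R_p(f_m;\eps_0,\1)\) over sample laws with \(\R_p^*(\eps_0,\1)=\rho\) and sequences that are minimizing for \(\ell_{\rm CE}\).
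As \(\rho\downarrow0\),
\[
\frac{1-o(1)}{2^p\log K}\ \le\ \frac{\Phi(\rho)}{\rho\log(1/\rho)}\ \le\ \frac{1+o(1)}{\log2}.
\]
\end{proposition}

Appendix~\ref{app:ce} establishes both bounds.

\section{Conclusion}
\label{sec:conclusion}

For finite Wasserstein orders, much of the rigidity found by \citet{le2025} is already present at the minimizers.
Up to offsets and scale, a consistent loss must dominate the zero-one loss and approach it at a prediction of each class.
The ratio \(\ahi/\alo\) decides whether minimization is exact, loses a bounded factor, or loses an unbounded one.
We have not determined the exact value of \(\kappa_p(\ell)\) in the intermediate case.
Our necessity proofs use the full class of measurable hypotheses, so restricted classes require a separate analysis.

\appendix

\section{Proofs of Main Results}
\label{app:proofs}

We write \(\R(f;\ell)\) and \(\R^*(\ell)\) when the radius is clear.
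Multiplying all inputs by \(c>0\) and replacing \(f\) by \(f(\cdot/c)\) turns radius \(\eps\) into radius \(c\eps\) without changing any risk.
Each condition stated at \(\eps_0\) therefore holds at all positive radii once it holds at one.
Since transport preserves labels, replacing \(\ell(y,s)\) by \((\ell(y,s)-b_y)/a\) with \(a>0\) changes the risk by an increasing affine map.

\subsection{Penalized risks}

For an empirical law, a loss \(\ell\ge0\), and \(\lambda\ge0\), let
\[
J_\lambda(f;\ell)=\sum_i\mu_i\sup_x\bigl\{\ell(y_i,f(x))-\lambda\|x-x_i\|^p\bigr\}.
\]
Each supremum is nonnegative and nonincreasing in \(\lambda\).
For \(\eps>0\), the standard duality formula \citep{blanchet2019,gao2023} reads
\begin{equation}
\R(f;\ell)=\min_{\lambda\ge0}\{\lambda\eps^p+J_\lambda(f;\ell)\}.
\label{eq:dual}
\end{equation}
We recall the argument to make clear that no semicontinuity is needed.
The inequality \(\le\) follows by integrating against a coupling, so assume \(\R(f;\ell)<\infty\).
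The worst-case loss \(g(\beta)\) under the budget \(W_p^p\le\beta\) is nonnegative, nondecreasing, and concave in \(\beta\).
It is therefore finite and has a supergradient \(\lambda\ge0\) at \(\eps^p\).
Moving each \(x_i\) to an arbitrary \(x_i'\) gives
\[
\sum_i\mu_i\ell(y_i,f(x_i'))\le g(\eps^p)+\lambda\Bigl(\sum_i\mu_i\|x_i'-x_i\|^p-\eps^p\Bigr).
\]
Rearranging and taking suprema proves \eqref{eq:dual}.

Let \(d_i(f)\) be the distance from \(x_i\) to \(\{x:\1(y_i,f(x))=1\}\), and let \(r_i(f)=\min\{1,d_i(f)\}\).
As in \citet{honguyen2023},
\begin{equation}
J_\lambda(f;\1)=\sum_i\mu_i\bigl(1-\lambda d_i(f)^p\bigr)_+
\label{eq:zeroone}
\end{equation}
for \(\lambda>0\), and also for \(\lambda=0\) if all the distances are finite.
We will repeatedly use two observations.
\begin{enumerate}
\item[(O1)] Suppose that \(\lambda\) attains the minimum in \eqref{eq:dual} and that \(\ell(y_i,w)\le\lambda\|x^\circ-x_i\|^p\) for all \(i\).
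Then resetting \(f(x^\circ)=w\) does not increase \(J_\lambda(f;\ell)\), and so does not increase \(\R(f;\ell)\).
Modifications at a single input also appear in the counterexamples of \citet{frank2023} and \citet{le2025}.
\item[(O2)] Suppose that data points with different labels are at distance at least \(2\).
Then some hypothesis predicts \(y_i\) on the open unit ball about each \(x_i\), and taking \(\lambda=1\) shows that every such hypothesis has \(\R(f;\1)\le\eps^p\).
Suppose further that two points with different labels are at distance exactly \(2\) and have mass at least \(\eps^p\) each.
Every hypothesis errs at their midpoint for one of the two labels, so \(\R^*(\1)=\eps^p\).
\end{enumerate}

\subsection{Proof of Theorem~\ref{thm:consistency}}
\label{app:consistency}

Part~1 proves \((D)\Rightarrow(L)\Rightarrow(C)\).
Parts~2--6 prove \((C)\Rightarrow(D)\).

\paragraph{Part 1: \((D)\Rightarrow(L)\Rightarrow(C)\).}
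Assume \((D)\) and let \(\bar b=\sum_yb_yP(Y=y)\).
Then \(\R(f;\ell)\ge\bar b+a\R(f;\1)\) for every \(f\).
Given \(f\) and \(\delta>0\), set \(g(x)=s^{(k)}\), where \(k\) is the first index maximizing \(f(x)\).
We have \(\1(y,g(x))\le\1(y,f(x))\), so \(\R(g;\ell)\le\bar b+a\R(f;\1)+\delta\).
Hence
\begin{equation}
\R^*(\ell)=\bar b+a\R^*(\1),
\label{eq:values}
\end{equation}
and subtraction gives \((L)\).
The implication \((L)\Rightarrow(C)\) is immediate.

\paragraph{Part 2: Normalization and separated data.}
In this part we assume only \((C_\kappa)\) for some \(\kappa\ge1\).

First, \(\ell\) is bounded below.
Otherwise \(\ell(y,s^m)\to-\infty\) for some label \(y\) and scores \(s^m\).
Take \(P=\frac12\delta_{(0,y)}+\frac12\delta_{(\e,y)}\) and \(\eps^p=1/4\), and let \(f_m\) equal \(0\) at \(\e\) and \(s^m\) elsewhere.
An admissible law has mass at most \(3/4\) at \(\e\).
For large \(m\), therefore, \(\R(f_m;\ell)\le\frac14\ell(y,s^m)+\frac34\ell(y,0)\to-\infty\).
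The sequence is minimizing, but \(\R(f_m;\1)\ge1/2\) and \(\R^*(\1)=0\), a contradiction.

Second, \(\alo>0\).
Otherwise, for some \(y\), a sequence of constant error scores is minimizing under \(\delta_{(0,y)}\), with robust error \(1\) although \(\R^*(\1)=0\).
From now on we normalize the loss so that
\begin{equation}
\inf_s\ell(y,s)=0\ \text{ for all }y,\qquad\alo=1,\qquad\text{and hence}\qquad\ell\ge\1.
\label{eq:normal}
\end{equation}

Let \(U\) be the closure of \(\{v\in\mathbb R^K:v\ge\ell(\cdot,s)\text{ for some }s\}\).
Define \(E_y\) in the same way using only error scores for \(y\).
Thus \(v\in U\) if and only if for every \(\delta>0\) some score satisfies \(\ell(\cdot,s)<v+\delta\), and similarly for \(E_y\).
These sets are closed, are stable under increasing any entry, and lie in \([0,\infty)^K\).
By \eqref{eq:normal}, and because no score predicts two labels,
\begin{equation}
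E_y\subseteq\{v:v_y\ge1\},\qquad U=E_y\cup E_{y'}\quad\text{whenever }y\ne y'.
\label{eq:cover}
\end{equation}

\begin{lemma}
\label{lem:chain}
Under \((C_\kappa)\) and \eqref{eq:normal}, the vector \(\bigl(\kappa\|x-2y\e\|^p\bigr)_{y\in[K]}\) belongs to \(U\) for every \(x\in\mathbb R^n\).
\end{lemma}

\begin{proof}
Fix \(\kappa'>\kappa\).
Choose a label \(y_0\) and an error score \(w\) for \(y_0\) with \(\ell(y_0,w)<\kappa'/\kappa\).
Define \(\sigma>0\) by \(\sigma^p=\ell(y_0,w)/\kappa'<1/\kappa\).
Let \(x_0=-T\e\) and \(x^\circ=x_0-\sigma\e\), with \(T>0\) so large that \(\kappa'\|x^\circ-2y\e\|^p\ge\ell(y,w)\) for all \(y\).
Let \(P\) be uniform on \((x_0,y_0)\) and the \(K\) points \((2y\e,y)\), and let \(0<\eps^p\le\sigma^p/(K+1)\).
By (O2), \(\R^*(\1)\le\eps^p\).

Take a sequence \((f_m)\) minimizing for \(\ell\), with optimal multipliers \(\lambda_m\) in \eqref{eq:dual}.
Suppose that \(\lambda_m\ge\kappa'\) along a subsequence.
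By (O1), this subsequence is still minimizing after we reset \(f_m(x^\circ)=w\).
Moving mass \(\eps^p/\sigma^p\) from \(x_0\) to \(x^\circ\) then gives robust error at least \(\eps^p/\sigma^p>\kappa\R^*(\1)\), contrary to \((C_\kappa)\).
Thus eventually \(\lambda_m<\kappa'\), and \(J_{\kappa'}(f_m;\ell)\le J_{\lambda_m}(f_m;\ell)\le\R(f_m;\ell)\).
It follows that
\[
\inf_fJ_{\kappa'}(f;\ell)\le\R_p^*(\eps,\ell).
\]

The left side does not depend on \(\eps\), and the right side tends to zero with \(\eps\).
To see the latter, fix \(\delta>0\).
On the open unit ball about each data point, use one score with loss at most \(\delta\) for its label, and use the score \(0\) elsewhere.
This hypothesis has losses bounded by some \(M_\delta\), so its risk is at most \(\delta+M_\delta\eps^p\).

Hence \(\inf_fJ_{\kappa'}(f;\ell)=0\).
All the suprema in \(J_{\kappa'}\) are nonnegative, so for every \(\delta>0\) some \(f\) satisfies \(\ell(y,f(x))\le\delta+\kappa'\|x-2y\e\|^p\) for all \(x\) and \(y\).
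Let \(\delta\downarrow0\) and \(\kappa'\downarrow\kappa\).
\end{proof}

For the rest of the proof we assume \((C)\), so Lemma~\ref{lem:chain} holds with \(\kappa=1\).
Given \(y\), choose a label \(y'\) with \(|y-y'|=1\).
For \(0<\eta<1\), take the point \(x\) on the segment from \(2y\e\) to \(2y'\e\) at distance \(1+\eta\) from \(2y\e\).
The vector in the lemma has \(y'\)-entry less than \(1\), so it lies in \(E_y\) by \eqref{eq:cover}.
Letting \(\eta\downarrow0\) gives
\begin{equation}
\inf\{\ell(y,s):\1(y,s)=1\}=1\qquad\text{for every label }y.
\label{eq:cheapest}
\end{equation}

\paragraph{Part 3: Feasible potentials.}
A \emph{configuration} is a finite list \(Z=((x_i,y_i))_{i\le N}\) in which every label occurs.
We denote concatenation of lists by \(+\).
For \(t\in\mathbb R^N\), define the continuous \emph{envelope} \(h^{Z,t}:\mathbb R^n\to\mathbb R^K\) and the set of \emph{feasible potentials} by
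\[
h^{Z,t}(x)_y=\min_{i:\,y_i=y}\bigl\{t_i+\|x-x_i\|^p\bigr\},\qquad
F(Z)=\{t:h^{Z,t}(x)\in U\text{ for all }x\}.
\]
Put \(M=\max_y\ell(y,0)\ge1\) and \(B_Z=\{x:\min_i\|x-x_i\|^p\le M\}\).
Any vector with all entries at least \(M\) lies in \(U\).
For \(t\ge0\), feasibility thus needs to be checked only on the compact set \(B_Z\).
We record three properties.

\begin{enumerate}
\item[(F1)] The set \(F(Z)\) is closed, lies in \([0,\infty)^N\), and contains \((M,\ldots,M)\).
For \(\mu>0\), the minimum \(V(Z,\mu)=\min_{t\in F(Z)}\langle\mu,t\rangle\) is therefore attained.
We call a minimizer an \emph{optimal potential}.
It is a supergradient of the finite concave function \(V(Z,\cdot)\), so it is unique for almost every \(\mu>0\).

\item[(F2)] Deleting points preserves feasibility as long as every label remains, because it can only increase the envelope.
Conversely, if \(t\in F(Z)\) and \(z\) is a labeled point, then \((t,q)\in F(Z+z)\) for all large \(q\).
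Indeed, for large \(q\) the envelope is unchanged on \(B_Z\) and is at least \(M\) elsewhere.

\item[(F3)] If \(t\in F(Z)\) and \(\delta>0\), some hypothesis satisfies
\[
\ell(y_i,f(x))-\|x-x_i\|^p\le t_i+\delta\qquad\text{for all }i\text{ and }x.
\]
Indeed, the open sets \(\{x:\ell(\cdot,s)<h^{Z,t}(x)+\delta\}\), indexed by \(s\), cover \(\mathbb R^n\).
Take a countable subcover and let \(f(x)\) be the score of the first set containing \(x\).
If \(h^{Z,t}(x^\circ)\in E_y\) at a given point \(x^\circ\), we may also take \(f(x^\circ)\) to be an error score for \(y\).
\end{enumerate}

\paragraph{Part 4: Fixing the multiplier.}
For a configuration with weights \(\mu>0\), let \(S(f)=\sum_i\mu_ir_i(f)^p\) and \(S^*=\sup_fS(f)\).
By \eqref{eq:zeroone}, maximizing \(S\) is the same as minimizing \(J_1(\cdot;\1)\).
We say that the label \(y\) is \emph{forced at} \(x^\circ\) if
\[
\sup\{S(f):\1(y,f(x^\circ))=1\}<S^*.
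\]

\begin{lemma}
\label{lem:forced}
Let \(Z\) have positive rational weights \(\mu\), and let \(t\) be an optimal potential.
If \(y\) is forced at \(x^\circ\), then \(h^{Z,t}(x^\circ)\notin E_y\).
\end{lemma}

\begin{proof}
Rescale the weights to sum to one, and write \(V=V(Z,\mu)\).
Let \(G\) consist of the points \(((T+2k)\e,k)\), \(k\in[K]\).
By Lemma~\ref{lem:chain} and translation, \(0\in F(G)\).
Choose \(T\) so large that \(B_Z\cap B_G=\emptyset\), that \(h^{Z,t}\le h^{G,0}\) on \(B_Z\cup\{x^\circ\}\), and that \(h^{G,0}\le h^{Z,t}\) on \(B_G\).
This is possible because the bound on each envelope over its own compact set does not depend on \(T\).
The envelope of \((t,0)\) on \(Z+G\) is the entrywise minimum of these two envelopes.
Hence \((t,0)\in F(Z+G)\), and its envelope at \(x^\circ\) is \(h^{Z,t}(x^\circ)\).

Let \(\Delta=\max\{\|x-x_i\|^p:x\in B_Z,\ i\le N\}\ge1\).
Set \(\eps^p=1/(2K)\), choose a rational \(\gamma\in(0,\eps^p/\Delta]\), and consider the sample law
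\[
P=\gamma\sum_i\mu_i\delta_{(x_i,y_i)}+\frac{1-\gamma}{K}\sum_{z\in G}\delta_z.
\]
Below, \(\R\) refers to \(P\), while \(J_\lambda\) and \(S\) refer to \((Z,\mu)\).
We claim that every hypothesis satisfies
\begin{equation}
\R(f;\ell)\ge\eps^p+\gamma V,\qquad\R(f;\1)\ge\eps^p+\gamma(1-S(f)).
\label{eq:pinned}
\end{equation}

Each point of \(G\) has mass at least \(\eps^p\), and \(f\) errs at the midpoint of the first two for one of their labels.
For either loss \(\ell'\in\{\ell,\1\}\), the points of \(G\) thus contribute at least \(\eps^p(1-\lambda)_+\) to the penalized risk under \(P\).
Since \(J_\lambda\) is nonincreasing in \(\lambda\), formula \eqref{eq:dual} gives
\begin{equation}
\R(f;\ell')\ge\inf_{\lambda\ge1}\{\lambda\eps^p+\gamma J_\lambda(f;\ell')\}.
\label{eq:atleastone}
\end{equation}
Fix \(\lambda\ge1\).
If \(J_\lambda(f;\ell)\) is finite, let \(u_i\ge0\) be the suprema defining it and put \(t_i'=u_i+(\lambda-1)\Delta\).
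Then \(h^{Z,t'}(x)\ge\ell(\cdot,f(x))\) on \(B_Z\), so \(t'\in F(Z)\).
In all cases, therefore, \(J_\lambda(f;\ell)\ge V-(\lambda-1)\Delta\).
By \eqref{eq:zeroone}, also \(J_\lambda(f;\1)\ge1-\lambda S(f)\ge1-S(f)-(\lambda-1)\).
Substituting into \eqref{eq:atleastone} and using \(\gamma\le\gamma\Delta\le\eps^p\) proves \eqref{eq:pinned}.

Any hypothesis can be made correct on the open unit balls about the points of \(G\) without changing \(S\).
Taking \(\lambda=1\) in \eqref{eq:dual} then shows that
\begin{equation}
\R^*(\1)\le\eps^p+\gamma(1-S^*).
\label{eq:pinnedupper}
\end{equation}

Suppose now that \(h^{Z,t}(x^\circ)\in E_y\).
Apply (F3) to \((t,0)\) with \(\delta=1/m\).
We obtain hypotheses \(f_m\) with \(\1(y,f_m(x^\circ))=1\) and \(\R(f_m;\ell)\le\eps^p+\gamma V+1/m\).
By \eqref{eq:pinned} they are minimizing for \(\ell\), and by \((C)\) they are minimizing for \(\1\).
Then \eqref{eq:pinned} and \eqref{eq:pinnedupper} give \(S(f_m)\to S^*\), so \(y\) is not forced at \(x^\circ\).
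\end{proof}

\paragraph{Part 5: Moving a test point.}
For \(v\in\mathbb R^K\) and \(c\in\mathbb R\), let \(v\wedge_yc\) be the vector obtained by replacing \(v_y\) with \(\min\{v_y,c\}\).

\begin{lemma}
\label{lem:test}
Let \(Z=((x_y,y))_{y\in[K]}\) with every \(x_y\in\{0,-\e\}\).
Let \(\mu>0\) have its unique largest entry at \(k\), and suppose that the optimal potential \(t\) is unique.
Then \(h=h^{Z,t}\) satisfies
\[
\text{\rm(a)}\quad h(x)\wedge_y\|x-2\e\|^p\in U\ \text{ for all }x\text{ and }y,
\qquad\qquad
\text{\rm(b)}\quad h(0)\wedge_k0\in U.
\]
\end{lemma}

\begin{proof}
For a label \(y\), \(d>0\), and \(u\ge0\), define
\begin{align*}
\pi_y(d)&=\min\{q:(t,q)\in F(Z+(d\e,y))\},\\
c_y(u)&=\inf\{\ell(y,s):\1(y,s)=1,\ \ell(\cdot,s)<h(u\e)\},
\end{align*}
where \(\inf\emptyset=\infty\).
By (F1) and (F2), \(\pi_y(d)\) exists and is nonnegative.
Each entry of \(h(u\e)\) increases strictly to infinity with \(u\ge0\).
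Thus \(c_y\) is nonincreasing, and \(c_y(u)\to1\) as \(u\to\infty\) by \eqref{eq:cheapest}.

\emph{Step 1: Test points of vanishing mass.}
Fix \(y\) and \(d\), and write \(\pi=\pi_y(d)\).
Give \(Z\) rational weights \(\mu^m=\mu+O(m^{-2})\), with \(m\) large enough that they are positive and largest at \(k\).
Add the point \((d\e,y)\) with weight \(1/m\), and possibly one further fixed point \(z'\) with weight \(1/m^2\).
Choose an optimal potential for the enlarged configuration.
Let \(t^m\) and \(q^m\) be its entries on \(Z\) and on \((d\e,y)\), and let \(h^m\) be its envelope.
We claim that
\begin{equation}
t^m\to t,\qquad q^m\to\pi.
\label{eq:limit}
\end{equation}
Compare with the feasible potential \((t,\pi)\), extended to \(z'\) by (F2) if necessary.
Since potentials are nonnegative,
\[
\langle\mu^m,t^m\rangle+q^m/m\le\langle\mu^m,t\rangle+\pi/m+O(m^{-2}).
\]
Hence \((t^m)\) is bounded, and \(\langle\mu,t^m-t\rangle+(q^m-\pi)/m\le O(m^{-2})\).
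The first term is nonnegative because \(t^m\in F(Z)\).
It follows that \(\limsup q^m\le\pi\) and \(\langle\mu,t^m\rangle\to V(Z,\mu)\).
Uniqueness and closedness give \(t^m\to t\).
Finally, \((t^m,q^m)\) lies in the closed set \(F(Z+(d\e,y))\), so every limit point of \((q^m)\) is at least \(\pi\).
This proves \eqref{eq:limit}.

For any hypothesis, the points of \(Z\) contribute at most \(\mu_k^m\) to \(S\).
Indeed, at most one point at each of \(0\) and \(-\e\) has a positive radius \(r_i(f)\).
If there are two such points, their labels differ, so the corresponding open balls are disjoint and the radii sum to at most \(1\).
The contribution equals \(\mu_k^m\) when \(f\) predicts \(k\) on the open unit ball about \(x_k\).

\emph{Step 2: A lower bound on \(c_y\).}
Suppose that \(d\ge2\), or that \(y=k\) and \(d>0\).
We show that
\begin{equation}
c_y(u)\ge\pi_y(d)+1\qquad\text{for }0\le u<d+1.
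\label{eq:outer}
\end{equation}
Use Step~1 without \(z'\).
A hypothesis can predict \(k\) on the open unit ball about \(x_k\) and \(y\) on the one about \(d\e\), so \(S^*=\mu_k^m+1/m\).
For \(d\le u<d+1\), an error for \(y\) at \(u\e\) limits \(S\) to \(\mu_k^m+(u-d)^p/m\).
Thus \(y\) is forced at \(u\e\), and Lemma~\ref{lem:forced} gives \(h^m(u\e)\notin E_y\).
By \eqref{eq:limit},
\[
h^m(u\e)\to h(u\e)\wedge_y\bigl(\pi+(u-d)^p\bigr).
\]
If \(c_y(u)<\pi+(u-d)^p\), some error score for \(y\) has its loss vector strictly below this limit.
It is then below \(h^m(u\e)\) for large \(m\), a contradiction.
So \(c_y(u)\ge\pi+(u-d)^p\).
Letting \(u\uparrow d+1\) and using monotonicity proves \eqref{eq:outer}.

\emph{Step 3: An upper bound on \(c_y\).}
We show that
\begin{equation}
c_y(d-1)\le\pi_y(d)+1\qquad\text{for }d>2.
\label{eq:inner}
\end{equation}
Take \(0<\eta<\min\{1,(d-2)/2\}\) and \(y'\ne y\).
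Use Step~1 with \(z'=(x',y')\), where \(x'=(d-1-\eta)\e\).
The open balls about \(x_k\), \(x'\), and \(d\e\) with radii \(1\), \(\eta\), and \(1\) are disjoint, so \(S^*\ge\mu_k^m+1/m+\eta^p/m^2\).
An error for \(y'\) at \(x'\) limits \(S\) to \(\mu_k^m+1/m\).
Thus \(y'\) is forced at \(x'\).
By Lemma~\ref{lem:forced} and \eqref{eq:cover}, \(h^m(x')\in U\setminus E_{y'}\subseteq E_y\).
Deleting \(z'\) can only increase this vector, and passing to the limit with \eqref{eq:limit} yields
\[
h(x')\wedge_y\bigl(\pi+(1+\eta)^p\bigr)\in E_y.
\]
Since \(h(x')<h((d-1)\e)\), the definition of \(E_y\) gives \(c_y(d-1)\le\pi+(1+\eta)^p\).
Let \(\eta\downarrow0\).

\emph{Step 4: Combining the bounds.}
For \(d>2\) and \(d-1\le u<d+1\), we now have
\[
c_y(u)\le c_y(d-1)\le\pi_y(d)+1\le c_y(u).
\]
So \(c_y\) is constant on each interval \([d-1,d+1)\) with \(d>2\), and hence on \((1,\infty)\).
Its limit is \(1\), so \(c_y=1\) on \((1,\infty)\).
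Taking \(d=u=2\) in \eqref{eq:outer} gives \(\pi_y(2)=0\), which is (a).
Taking \(y=k\) and \(u=1+d/2\) gives \(\pi_k(d)=0\) for every \(d>0\).
Evaluating the corresponding envelope at the origin shows that \(h(0)\wedge_kd^p\in U\).
Letting \(d\downarrow0\) proves (b).
\end{proof}

\paragraph{Part 6: \((C)\Rightarrow(D)\).}
Fix \(k\).
Let \(Z_0\) have one point of each label at the origin.
Then \(h^{Z_0,t}(x)=t+\|x\|^p\) and \(F(Z_0)=U\).
Put \(H=\min_{v\in U}\sum_yv_y\).
By (F1), we can choose weights tending to \((1,\ldots,1)\) that have their unique largest entry at \(k\) and have unique optimal potentials.
These potentials are bounded.
By Lemma~\ref{lem:test}(b) and optimality, their \(k\)th entries vanish.
A limit point \(t\in U\) therefore satisfies \(t_k=0\) and \(\sum_yt_y=H\).
Passing to the limit in Lemma~\ref{lem:test}(a) and replacing \(x\) by \(-x\), we also obtain
\begin{equation}
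(t+\|x\|^p)\wedge_j\|x+2\e\|^p\in U\qquad\text{for all }x\text{ and }j.
\label{eq:free}
\end{equation}

We claim that \(t_j\le1\) for all \(j\).
Suppose that \(t_j>1\).
Choose \(\eta>0\) with \((1+\eta)^p<t_j\), and let \(t'\) agree with \(t\) except that
\[
t_j'=\max\{(1+\eta)^p,\ t_j-\eta^p\}<t_j.
\]
Obtain \(Z_j\) from \(Z_0\) by moving the point with label \(j\) to \(-\e\).
If \(\|x+\e\|\ge\eta\), then \(h^{Z_j,t'}(x)\ge t\).
Otherwise \(\|x+2\e\|^p\le(1+\eta)^p\le t_j'\), so \(h^{Z_j,t'}(x)\) dominates the vector in \eqref{eq:free}.
Thus \(t'\in F(Z_j)\), and \(\sum_yt_y'<H\).

On the other hand, let \(\nu\) be weights on \(Z_j\) with their unique largest entry at \(j\) and with a unique optimal potential \(\tau\).
By Lemma~\ref{lem:test}(b), \(U\) contains the vector whose \(j\)th entry is \(0\) and whose other entries are \(\tau_y\).
Hence \(\sum_{y\ne j}\tau_y\ge H\), and
\[
\langle\nu,t'\rangle\ge\langle\nu,\tau\rangle\ge H\min_y\nu_y.
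\]
By (F1), such weights can be chosen to approach \((1,\ldots,1)\).
This gives \(\sum_yt_y'\ge H\), a contradiction, and proves the claim.

Since \(t\in U\), for each \(\delta\in(0,1)\) there is a score \(s\) with \(\ell(k,s)<\delta\) and \(\ell(y,s)<1+\delta\) for \(y\ne k\).
This score predicts \(k\) because \(\ell\ge\1\).
As \(k\) was arbitrary, the normalized loss satisfies \((D)\) with \(a=1\) and \(b_y=0\).
Undoing the normalization completes the proof. \qed

\subsection{Proof of Corollary~\ref{cor:ordering}}
\label{app:ordering}

Under \((B)\), the two risks are related by an increasing affine map, so (iii) implies (i).

\paragraph{Part 1: (i) implies (ii).}
The statement about exact minimizers is immediate.
To prove \((C)\), we first show that \(\R(\cdot;\1)\) takes every value in \((\R^*(\1),1]\).
Given \(g\) and \(u\ge0\), obtain \(g_u\) by resetting \(g\) to \(0\) at all the points \(x_i+u\e\).
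The distances \(d_i(g_u)\) are finite and continuous in \(u\).
For the loss \(\1\), the minimum in \eqref{eq:dual} can be restricted to \(\lambda\le\eps^{-p}\), so \eqref{eq:zeroone} shows that \(\R(g_u;\1)\) is continuous in \(u\).
It equals \(1\) at \(u=0\).
It tends to \(\R(g;\1)\) as \(u\to\infty\), because the mass that can reach the modified points tends to zero.
This proves the assertion about the range.

Now suppose that \(\R(f_m;\1)\ge\R^*(\1)+\delta\) along a subsequence, where \(\delta>0\).
Choose \(g,g'\) with \(\R(g;\1)<\R(g';\1)<\R^*(\1)+\delta\).
By (i), \(\R(f_m;\ell)>\R(g';\ell)>\R(g;\ell)\) along that subsequence, so \((f_m)\) is not minimizing for \(\ell\).

\paragraph{Part 2: (ii) implies (iii).}
By Theorem~\ref{thm:consistency} and \eqref{eq:values}, we may normalize so that \(\ell\ge\1\) and \(\R^*(\ell)=\R^*(\1)\) for every law and radius.
If \(s\) predicts \(y\), the constant hypothesis \(s\) minimizes robust error under \(\delta_{(0,y)}\).
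Then (ii) gives \(\ell(y,s)=0\).

If \(s\) is an error score for \(y\), take \(P=\frac12\delta_{(-\e,y)}+\frac12\delta_{(\e,y')}\) with \(y'\ne y\), and \(\eps^p=1/2\).
Let \(f\) be correct on the two open unit balls, with \(f(0)=s\).
By (O2), \(f\) attains \(\R^*(\1)=1/2\), so (ii) gives \(\R(f;\ell)=1/2\).
Moving the first point to the origin shows that \(\ell(y,s)/2\le1/2\).
Hence \(\ell=\1\). \qed

\subsection{Proof of Theorem~\ref{thm:factor}}
\label{app:factor}

Assume \((C_\kappa)\).
By Part~2 of Appendix~\ref{app:consistency}, \(\ell\) is bounded below and \(\alo>0\).
After normalization, Lemma~\ref{lem:chain} at \(x=2k\e\) gives a vector in \(U\) whose \(k\)th entry is zero and whose entries are all at most \(\kappa(2K-2)^p\).
Hence \(\ahi/\alo\le\kappa(2K-2)^p\).

Conversely, suppose that \(\ell\) is bounded below and \(0<\alo\le\ahi<\infty\).
For \(\delta>0\), choose scores \(s^{(k)}\) with \(\ell(k,s^{(k)})\le b_k+\delta\) and \(\ell(y,s^{(k)})\le b_y+\ahi+\delta\) for all \(y\).
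The replacement in Part~1 of Appendix~\ref{app:consistency} gives \(\R^*(\ell)\le\bar b+\ahi\,\R^*(\1)\).
Since \(\R(f;\ell)\ge\bar b+\alo\,\R(f;\1)\) for every \(f\), condition \((C_\kappa)\) holds with \(\kappa=\ahi/\alo\).

In particular, \(\ahi=\alo\) implies \(\kappa_p(\ell)=1\).
If \(\kappa_p(\ell)=1\), then Theorem~\ref{thm:consistency} gives \((D)\), under which \(\ahi=\alo=a\). \qed

\subsection{Proof of Proposition~\ref{prop:ce}}
\label{app:ce}

\emph{Upper bound.}
Let \(\R^*(\1)=\rho\in(0,1/2)\).
Choose \(s^{(k)}\) with softmax probability \(1-\rho\) at \(k\) and \(\rho/(K-1)\) at each other label.
The replacement in Part~1 of Appendix~\ref{app:consistency} gives
\[
\R^*(\ell_{\rm CE})\le\psi:=-\log(1-\rho)+\rho\log\frac{K-1}{\rho}=(1+o(1))\,\rho\log(1/\rho).
\]
Since \(\ell_{\rm CE}\ge(\log2)\,\1\), we obtain \(\Phi(\rho)\le\psi/\log2\).

\emph{Lower bound.}
By dilation we may take \(\eps^p=\rho\).
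Let \(P=\frac12\delta_{(-\e,1)}+\frac12\delta_{(\e,2)}\), for which \(\R^*(\1)=\rho\) by (O2).
Take a minimizing sequence with \(\R(f_m;\ell_{\rm CE})\le2\psi\), and let \(\lambda_m\) be optimal in \eqref{eq:dual}.
Both suprema in \(J_{\lambda_m}(f_m;\ell_{\rm CE})\) are at most \(4\psi\).
The score \(s=f_m(-\e)\) thus satisfies
\[
\ell_{\rm CE}(1,s)\le4\psi,\qquad\ell_{\rm CE}(2,s)\le4\psi+2^p\lambda_m.
\]
Moreover, \(\exp(-\ell_{\rm CE}(2,s))\le1-\exp(-\ell_{\rm CE}(1,s))\le4\psi\).
Consequently
\[
\lambda_m\ge\Lambda:=2^{-p}\Bigl(\log\frac1{4\psi}-4\psi\Bigr)=(2^{-p}+o(1))\log(1/\rho).
\]
For small \(\rho\), define \(\sigma>0\) by \(\sigma^p=(\log K)/\Lambda\), and reset \(f_m((1+\sigma)\e)=0\).
The zero score has loss \(\log K\) for every label, so the sequence remains minimizing by (O1).
For small \(\rho\) we also have \(\rho/\sigma^p\le1/2\).
Moving this amount of mass from \(\e\) to \((1+\sigma)\e\) is admissible and gives \(\R(f_m;\1)\ge\rho\Lambda/\log K\) for all \(m\). \qed

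\end{document}
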